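# A Short Proof of Domain-Lifted Sampling for Universal Two-Variable Logic with Tree and Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to sample a model of a two-variable sentence in which one relation must be a tree? Wang, van Bremen, Wang, and Kuželka (2022) proved that weighted sampling takes time polynomial in the domain size for every sentence $\forall x\forall y:\psi(x,y)$ with a tree constraint and any number of cardinality constraints. Their proof relies on lifted model counting with a tree axiom, the matrix-tree theorem, and Fourier inversion. In this paper, we prove the same theorem with none of these tools. We build the model by a graph search whose behaviour depends only on a constant number of counters. Models then correspond to paths in an acyclic graph of polynomial size, and it suffices to sample a path. The argument also gives a sampler for connectivity constraints.

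## Introduction

We revisit the *first-order sampling* problem: for a fixed sentence $\Gamma$, draw a model on $\{1,\dots,n\}$ with probability proportional to its weight, in time polynomial in $n$. As an example, consider

$$
\begin{aligned}
&\forall x\forall y: R(x,y)\to(S(x)\leftrightarrow\neg S(y))\ \wedge\\
&\forall x\forall y: F(x,y)\to S(x)\wedge S(y)\ \wedge\\
&\mathsf T_R\wedge |F|=k,
\end{aligned}
$$

where $\mathsf T_R$ says that $R$ is a tree and $|F|$ counts the true atoms of $F$. A model is a properly 2-colored tree together with a $k$-arc digraph on one color class. The first two conditions can be checked pair by pair, while the last two concern the whole structure.

The main theorem of Wang et al. (2022, Theorem 2) says that all problems of this kind admit polynomial-time exact sampling. Its proof has three ingredients.

1. The unary types are sampled using the theorem that weighted model counting with a tree axiom is tractable (van Bremen and Kuželka 2021).
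2. The binary types are sampled using a conditional counting formula. This formula is evaluated by the weighted matrix-tree theorem, after forced edges have been identified and contracted.
3. Cardinalities are handled by counting with complex weights and inverting a discrete Fourier transform (Kuželka 2021).

In this paper, we replace all three by one graph search. The search constructs each connected model exactly once (Lemma 1), and its behaviour depends only on counters (Lemma 2). The weights, the cardinality constraints, and the requirement of $n-1$ edges enter only when the search ends. The sole outside fact we use is that an $n$-vertex graph is a tree if and only if it is connected and has $n-1$ edges.

## Related Work

The closest work in method is the sampler of Zou et al. (2026a) for two-variable logic with counting quantifiers. It decides the pairs at one pivot element after another, and stores the total weight of completions for polynomially many histogram summaries. It improves on the samplers of Wang et al. (2023, 2024), which call a model counter. Our summaries are of the same kind as those of Zou et al. Their sampler, however, follows a fixed order of labels and does not treat tree constraints.

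What we add is an *adaptive* order, which does two jobs. Taking only reached elements as pivots enforces connectivity. Selecting elements by color rather than by label makes each summary determine its successors, so we need no symmetry argument about completions.

The other ideas we use are also known. The decomposition into types is standard in lifted inference (Beame et al. 2015). Exposing a graph in search order is a classical way to count connected graphs (Spencer 1997; van der Hofstad and Spencer 2006). Sampling objects as paths in an acyclic graph goes back at least to Wilf (1977). Malhotra, Bizzaro, and Serafini (2023) and Kuang et al. (2024) *count* models under a connectivity axiom, and we follow that line of work in viewing a tree as a connected graph with a prescribed number of edges.

Finally, Zou et al. (2026b) sample colored graphs of bounded treewidth with monadic second-order properties. Their setting includes colored trees, but not additional dense relations such as $F$ above. We know of no proof of the full theorem other than the original one.

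## Background

This section fixes our notation.

### First-Order Logic

The fragment $\mathbf{UFO}^2$ consists of the function-free sentences $\Gamma=\forall x\forall y:\psi(x,y)$ with $\psi$ quantifier-free. Let $\mathcal P$ be the set of predicates of $\Gamma$, and let the domain be $[n]=\{1,\dots,n\}$ with $n\ge1$. A *possible world* $\omega$ is a set of ground atoms, namely the true ones. Its *count vector* $\mathbf N(\omega)=(k_P)_{P\in\mathcal P}$ lists the number of true atoms of each predicate.

As in the proof of Wang et al. (2022), we take predicates to be unary or binary and $\psi$ to contain no constants. The Appendix removes both conventions.

### Types

A *U-type* $\tau(x)$ assigns truth values to all atoms of the forms $P(x)$ and $P(x,x)$. A *B-type* $\rho(x,y)$ assigns truth values to all atoms of the forms $P(x,y)$ and $P(y,x)$. The number of types does not depend on $n$.

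We call $\tau$ *valid* if it makes $\psi(x,x)$ true. We call $\rho$ *valid for* $(\tau,\tau')$ if $\tau(x)$, $\tau'(y)$ and $\rho(x,y)$ together make $\psi(x,y)\wedge\psi(y,x)$ true.

A possible world is specified by one U-type for each element and one B-type for each pair of distinct elements, the pair being read in either order. The world is a model of $\Gamma$ exactly when all these types are valid, because $\psi(a,b)$ mentions only atoms with arguments in $\{a,b\}$.

## Problem Statement

Fix $\Gamma$ and weights $w,\bar w:\mathcal P\to\mathbb R_{\ge0}$. A world with count vector $\mathbf k$ has weight

$$
W(\mathbf k)=\prod_{P\in\mathcal P}w(P)^{k_P}\,\bar w(P)^{\,n^{\mathrm{arity}(P)}-k_P},
$$

where $0^0=1$. For a binary $R\in\mathcal P$, the *tree constraint* $\mathsf T_R$ holds if $R$ is irreflexive and symmetric and its graph on $[n]$ is a tree. A *cardinality constraint* is a condition $f(\mathbf N(\omega))=1$, where $f$ takes values in $\{0,1\}$ and may depend on $n$. As the original theorem implicitly requires, $f$ can be evaluated in time polynomial in $n$.

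**Definition 1.** *A weighted model sampler for $\Gamma$ with given constraints outputs a model $\mu$ of $\Gamma$ that meets the constraints, with probability proportional to $W(\mathbf N(\mu))$, whenever the total weight of these models is positive. A class of constrained sentences is domain-liftable under sampling if each member has, for every weighting, such a sampler running in time polynomial in $n$.*

Like Wang et al. (2022), we allow exact arithmetic on weights and uniform draws from $[0,1]$. Remark 1 treats bit complexity.

## Domain-Liftability Under Sampling of $\mathbf{UFO}^2$ with a Connectivity Constraint

Throughout this section, $\Gamma$ is a $\mathbf{UFO}^2$ sentence that forces $R$ to be symmetric. A model is *connected* if the graph of $R$ on $[n]$ is connected.

**Proposition 1.** *Let $g$ be a non-negative function of count vectors, possibly depending on $n$ and computable in time polynomial in $n$. Let $Z$ be the sum of $g(\mathbf N(\mu))$ over the connected models $\mu$ of $\Gamma$. In time polynomial in $n$, one can compute $Z$ and, if $Z>0$, draw a connected model $\mu$ with probability $g(\mathbf N(\mu))/Z$.*

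We first give a nondeterministic procedure that constructs the connected models, and then show how to make its choices at random.

### Main Algorithm

The *color* of an element consists of its U-type and a flag, *reached* or *unreached*. Fix a linear order on the colors in which all reached colors come first. The operation $\mathsf{Take}(X)$ removes from $X$ an element of least color and returns it, breaking ties by least label. To *write* a grounded type is to add its true atoms to $\omega$. If a **choose** instruction has no valid type available, the run rejects.

**Algorithm 1: Search Construction of a Connected Model**

```
 1  ω, A, B ← ∅
 2  for a = 1, …, n do
 3      choose a valid U-type τ; write τ(a);
        put a in A, with U-type τ, reached iff a = 1
 4  while A ≠ ∅ do
 5      v ← Take(A)                        // the pivot
 6      if v is unreached then reject
 7      B ← A; A ← ∅
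 8      while B ≠ ∅ do
 9          u ← Take(B)
10          choose a B-type ρ valid for the U-types of (v, u);
            write ρ(v, u); if R(v, u) ∈ ω then mark u reached;
            put u in A
11  accept ω
```

**Lemma 1.** *Every accepting run outputs a connected model of $\Gamma$, and every connected model is output by exactly one run.*

*Proof.* An accepting run chooses one U-type for each element. It also chooses one B-type for each pair, when the first of the two elements becomes the pivot. All these types are valid, so the output is a model. Every element is reached by the time it is the pivot, and an element other than $1$ becomes reached only through an edge from a reached element. Hence the model is connected.

Conversely, let $\mu$ be a connected model. The only run that can output $\mu$ is the one that copies every choice from $\mu$. These choices are valid, so this run does output $\mu$ unless it rejects in line 6.

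Suppose it rejects there, and let $X=A\cup\{v\}$. Since $v$ has least color in $X$, every element of $X$ is unreached. In particular, $1\notin X$. Each element outside $X$ was an earlier pivot and was paired with all of $X$, so an edge from it into $X$ would have marked its endpoint reached. Thus no edge of $\mu$ leaves the nonempty proper subset $X$, which contradicts connectivity. □

### Complexity

The *summary* of a run at a given moment consists of:

- the current line number and the loop counter $a$;
- for each color, the number of elements of that color in $A$ and the number in $B$;
- the colors of $v$ and $u$, once these are defined;
- the count vector $\mathbf N(\omega)$.

If there are $q$ colors, there are $O(n^{2q+2|\mathcal P|+1})$ summaries. A *step* executes one numbered line. Its *options* are the valid types in lines 3 and 10. Any other step has a single option, or none if it halts.

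**Lemma 2.** *The summary $s$ determines the available options. Together with an option $t$, it determines the next summary, denoted $s\cdot t$. Both can be computed in time polynomial in $n$.*

*Proof.* The counters show whether $A$ or $B$ is empty. They also show the color returned by $\mathsf{Take}$, which is the least color with a nonzero counter. Removing or inserting an element changes the counter of its color by one, and line 7 moves the counters of $A$ to $B$.

The options in line 3 are fixed. The test in line 6 and the options in line 10 depend only on the colors of $v$ and $u$. The color inserted in line 3 is determined by $\tau$ and $a$. The new color of $u$ in line 10 is determined by its old color and the value of $R(x,y)$ in $\rho$.

Finally, no atom is decided twice. Writing a type therefore increases each entry of $\mathbf N(\omega)$ by the number of true atoms of that predicate in the type. □

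**Example 1.** *Let $n=3$, and let $\Gamma$ say only that $R$ is irreflexive and symmetric. If the first pivot $1$ is joined to neither $2$ nor $3$, the run rejects. If it is joined to exactly one of them, that element is the next pivot and must be joined to the other. These two runs have the same summary just before their last choice. If $1$ is joined to both, the last pair is free. The four accepting runs give the three trees and the triangle.*

*Proof of Proposition 1.* Starting from the initial summary $s_0$, build the directed multigraph of reachable summaries, with one arc $s\to s\cdot t$ for each option $t$ at $s$. By Lemma 2, this takes polynomial time, and the paths from $s_0$ correspond one-to-one to the partial runs. Every run halts within $O(n^2)$ steps, so the multigraph is acyclic. In reverse topological order, compute

$$
Z(s)=
\begin{cases}
g(\mathbf k) & \text{if $s$ is at line 11 and has count vector $\mathbf k$,}\\[2pt]
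\sum_t Z(s\cdot t) & \text{otherwise,}
\end{cases}
$$

where an empty sum is $0$. Then $Z(s_0)$ is the sum of $g(\mathbf N(\omega))$ over the accepting runs, which equals $Z$ by Lemma 1.

If $Z>0$, execute Algorithm 1, taking option $t$ at summary $s$ with probability $Z(s\cdot t)/Z(s)$. The execution never enters a summary of value $0$, so it outputs a connected model $\mu$ with $g(\mathbf N(\mu))>0$. By Lemma 1, each such $\mu$ has exactly one run. If its summaries are $s_0,\dots,s_\ell$, then

$$
\mathbb P[\mu]=\prod_{i=1}^{\ell}\frac{Z(s_i)}{Z(s_{i-1})}=\frac{Z(s_\ell)}{Z(s_0)}=\frac{g(\mathbf N(\mu))}{Z}.\qquad\square
$$

## Domain-Liftability Under Sampling of $\mathbf{UFO}^2$ with Tree and Cardinality Constraints

The main theorem now follows by choosing $g$.

**Theorem 1** (Theorem 2 of Wang et al. 2022)**.** *Domain-liftability under sampling holds for $\mathbf{UFO}^2$ with one tree constraint and any finite number of cardinality constraints.*

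*Proof.* Let the constraints be $\mathsf T_R$ and those given by $f_1,\dots,f_M$. Conjoin $\neg R(x,x)\wedge(R(x,y)\to R(y,x))$ to $\psi$. This removes no model that satisfies $\mathsf T_R$. A model of the new sentence satisfies $\mathsf T_R$ exactly when it is connected and has $n-1$ edges, that is, $2(n-1)$ true $R$-atoms. Put

$$
g(\mathbf k)=W(\mathbf k)\cdot\mathbb 1[k_R=2(n-1)]\cdot\prod_{i=1}^M f_i(\mathbf k).
$$

For a connected model $\mu$, the value $g(\mathbf N(\mu))$ is the weight of $\mu$ if $\mu$ meets all the constraints, and $0$ otherwise. Proposition 1 therefore gives the required sampler. □

**Remark 1** (Bit complexity)**.** Suppose the weights are rational. Multiplying $w(P)$ and $\bar w(P)$ by the same positive integer leaves the distribution unchanged, so we may assume they are integers. Each $Z(s)$ is then an integer with polynomially many bits, since runs have polynomial length, steps have boundedly many options, and the values of $g$ have polynomially many bits.

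A step needs one uniform integer in $\{0,\dots,Z(s)-1\}$. Rejection sampling from fair bits supplies it in fewer than two trials on average. The sampler is thus exact and runs in expected polynomial time on a Turing machine. A worst-case bound is impossible in that model, since boundedly many fair bits cannot give each of the three trees on $[3]$ probability $1/3$.

**Remark 2** (No tree constraint)**.** Declare every element reached in line 3 and omit the marking in line 10. Line 6 then never rejects, and the accepting runs correspond to all models of an arbitrary $\mathbf{UFO}^2$ sentence. Taking $g=W\prod_i f_i$ covers $\mathbf{UFO}^2$ with or without cardinality constraints. Together with the case $M=0$ of Theorem 1, this also recovers Propositions 1 and 2 of Wang et al. (2022).

## Discussion and Conclusion

We proved that $\mathbf{UFO}^2$ with a tree constraint and cardinality constraints is domain-liftable under sampling, using one graph search and one additive recurrence. The recurrence handles unary and binary types alike, calls no model counter, and involves only non-negative numbers. Proposition 1 also gives more than the theorem asks: it covers connected graphs with any number of edges, and any efficiently computable non-negative weight on count vectors.

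The gain is in the proof, and we make no claim about practical speed. The table of summaries has a degree that grows with the number of U-types and predicates, and the determinant-based sampler may well be faster on trees.

# Appendix

## Other Arities and Constants

Suppose that predicates have arbitrary fixed arities and that $\psi$ mentions a fixed set $C\subseteq[n]$ of constants. Define the *support* of a ground atom as the set of its arguments outside $C$. Every atom of $\psi(a,b)$ has support contained in $\{a,b\}$. We make three changes to Algorithm 1.

1. Before line 2, choose and write the truth values of all atoms with empty support, including nullary atoms. Their number is constant, and the summary stores their values.
2. Next, go through the atoms whose support has at least three elements, in a fixed order, choosing and writing a truth value for each. The summary stores the position in this list, which has polynomial length. These atoms occur in no instance of $\psi$ and are not $R$-atoms, so they affect only $\mathbf N(\omega)$.
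3. For distinct $a,b\notin C$, let the U-type of $a$ decide the atoms with support $\{a\}$, and let the B-type of $(a,b)$ decide those with support $\{a,b\}$. Written in terms of $x$, $y$ and the constants, these types are constant in number. Each $c\in C$ has a single candidate U-type, which records its name and decides no atom. Each pair meeting $C$ has a single candidate B-type, which decides no atom.

Validity still means that $\psi(a,a)$ holds in line 3 and that $\psi(v,u)\wedge\psi(u,v)$ holds in line 10. These tests, and the value of $R(v,u)$, are determined by the stored values, the U-types involved, and the chosen type. The counter $a$ tells whether the element in line 3 is a constant, and which one. Hence Lemma 2 still holds, with polynomially many summaries.

An accepting run still decides every ground atom exactly once and tests every instance of $\psi$, so the proof of Lemma 1 is unchanged. Runs have polynomial length, and Proposition 1, Theorem 1 and both remarks follow as before.

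## References

Beame, P.; Van den Broeck, G.; Gribkoff, E.; and Suciu, D. 2015. Symmetric Weighted First-Order Model Counting. In *PODS*, 313–328.

Kuang, Q.; Kuželka, O.; Wang, Y.; and Wang, Y. 2024. Bridging Weighted First Order Model Counting and Graph Polynomials. arXiv:2407.11877.

Kuželka, O. 2021. Weighted First-Order Model Counting in the Two-Variable Fragment With Counting Quantifiers. *J. Artif. Intell. Res.*, 70: 1281–1307.

Malhotra, S.; Bizzaro, D.; and Serafini, L. 2023. Lifted Inference beyond First-Order Logic. arXiv:2308.11738.

Spencer, J. 1997. Enumerating Graphs and Brownian Motion. *Comm. Pure Appl. Math.*, 50(3): 291–294.

van Bremen, T.; and Kuželka, O. 2021. Lifted Inference with Tree Axioms. In *KR*, 599–608.

van der Hofstad, R.; and Spencer, J. 2006. Counting Connected Graphs Asymptotically. *European J. Combin.*, 27(8): 1294–1320.

Wang, Y.; Pu, J.; Wang, Y.; and Kuželka, O. 2023. On Exact Sampling in the Two-Variable Fragment of First-Order Logic. In *LICS*. arXiv:2302.02730.

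Wang, Y.; Pu, J.; Wang, Y.; and Kuželka, O. 2024. Lifted Algorithms for Symmetric Weighted First-Order Model Sampling. *Artif. Intell.* arXiv:2308.08828.

Wang, Y.; van Bremen, T.; Wang, Y.; and Kuželka, O. 2022. Domain-Lifted Sampling for Universal Two-Variable Logic and Extensions. In *AAAI*.

Wilf, H. S. 1977. A Unified Setting for Sequencing, Ranking, and Selection Algorithms for Combinatorial Objects. *Adv. Math.*, 24: 281–291.

Zou, K.; Kůla, V.; Wang, Y.; Wang, Y.; Chang, Y.; and Kuželka, O. 2026a. Practical Lifted Sampling for Two-Variable Logic with Counting Quantifiers. arXiv:2612.16091.

Zou, K.; Wang, Y.; Chang, Y.; Wang, Y.; and Kuželka, O. 2026b. Exact Counting and Sampling of Labeled Graphs of Bounded Treewidth with MSO Properties. arXiv:2612.00871.
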